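# Block-Normalized Gradients Learn Deep Multiplicative Networks: Sample Complexity Separations for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing each layer's stochastic gradient by its norm is usually explained as a way to set layer-wise step sizes, and the resulting bias is treated as an error. We show that this bias can be what makes learning possible. We study a noiseless teacher–student problem with $L$ multiplicative gates. Each gate has a trainable unit vector in $\mathbb R^d$ and its own Gaussian input, and the rest of the network is fixed. The task is to recover every gate vector, up to sign and to a small fixed accuracy, from a random start. For the product network with $\log^4 d\le L\le d^{1/9}$ and $d$ large, we prove three rates. Single-sample block normalization succeeds with $O(Ld\log^2 d)$ samples. Single-sample global normalization needs $\Omega(L^2d/\log d)$. Unnormalized SGD needs more than $d^{L/4-2}$, for every batch size and all layer-wise step sizes chosen before the current mini-batch is seen. The first and third bounds also hold for a class of gated recurrent networks of any width. For this class we further prove a polynomial guarantee for mini-batch block normalization, with success probability close to $1/2$, when $d$ exceeds a polynomial in the other parameters.

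## 1 Introduction

Deep networks are trained by stochastic first-order methods, and depth makes these methods fragile. Backpropagation multiplies many factors together, so the gradient of a layer can be exponentially small or large.

Yu et al. (2017) proposed a direct remedy: divide each layer's mini-batch gradient by its norm before using it. They reported faster training and, in several experiments, better test accuracy. Their convergence theorem assumes convexity and uses a step size that multiplies the gradient norm back in. They left the non-convex case open.

The usual account of their method is that it supplies a suitable step size to every layer. One of their observations suggests that something else is happening too. On recurrent networks, normalizing first improved even Adam, which is already nearly insensitive to a fixed rescaling of each layer's gradient. We therefore ask: **can block normalization learn something that no choice of layer-wise step sizes can?**

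The answer is yes, and the gap is exponential in the depth. The simplest example is the product network $f_w(x)=\prod_{i=1}^L\langle w^i,x^i\rangle$. It has independent Gaussian inputs and is trained with the squared loss on noiseless labels from a teacher of the same form. Suppose that $\log^4d\le L\le d^{1/9}$ and that $d$ is large. Recovering all $L$ teacher directions, up to sign and to a small fixed accuracy, then has the following cost.

| Each layer's gradient is divided by | Batch size | Samples |
|---|---|---|
| its own norm | 1 | $O(Ld\log^2 d)$ |
| the norm of the whole gradient | 1 | $\Omega(L^2d/\log d)$ |
| any number chosen before the batch is seen | any | $>d^{L/4-2}$ |

The first row is nearly linear in the number of parameters. The last row includes division by the previous gradient's norm, or by the norm of an independent mini-batch gradient. It even includes step sizes chosen with knowledge of the teacher. So removing the bias from normalization destroys the method on this problem.

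The reason is as follows. The sign of the label $y$ is a parity of $L$ hidden bits. An ordinary gradient is affine in $y$, so its mean in one layer is proportional to the product of the overlaps in all other layers. A normalized single-sample gradient depends instead on $\operatorname{sign}(y-f_w)$, which carries information about whether $\log|y|>\log|f_w|$. This compares two *sums* of $L$ terms, and each layer influences the comparison at order $1/\sqrt L$. We show that the resulting drift points toward the teacher for a broad class of networks.

Section 2 discusses earlier work, and Section 3 defines the model and the methods. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

Hazan et al. (2015) analyze stochastic normalized gradient descent under a quasi-convexity condition, using large mini-batches. Layer-wise normalization also underlies LARS and LAMB (You et al., 2017, 2020), for which large-batch stationarity bounds are known. Cutkosky and Mehta (2020) control the bias of normalization with momentum, and Fang et al. (2026) give worst-case guarantees under heavy-tailed noise. These analyses treat the normalized gradient as an approximation to a descent direction of the population loss. Our upper bounds work because it is a poor approximation.

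Shamir (2019) proves that gradient descent can take time exponential in the depth of a linear network. Online SGD also faces a statistical obstacle, measured by the information exponent (Ben Arous et al., 2021) or the leap (Abbe et al., 2023), which is at least $L$ in our problem. Barak et al. (2022) study the product architecture on Boolean parities, where the size of the label carries no information. Barzilai and Shamir (2026) prove lower bounds directly for SGD on general multi-index models. Their theorem uses single samples, a small constant step size and a bound on a gradient condition number. Our Theorem 3 concerns a narrower class of models and needs none of these three restrictions.

Closest to our upper bounds is the idea that a nonlinear function of the label can expose a hidden direction (Chen and Meka, 2020; Damian et al., 2024). Gradient methods can exploit this by reusing batches (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024), changing the loss (Joshi et al., 2024), or updating layers alternately on one sample (Tsiolis et al., 2025). With one sample, the squared and absolute losses have the same normalized gradient, so our mechanism is especially close to that of Joshi et al. These analyses of gradient methods fix the link function and the number of hidden directions. Here the number of directions and the information exponent both grow with the depth, all directions are trained together, and the cost is nearly linear in the depth. To our knowledge, neither such a guarantee nor the separations above were known for normalized gradient methods.

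## 3 Algorithm Framework

Throughout, $L\ge2$ and $d\ge8$. An input is $x=(x^1,\dots,x^L)$ with independent $x^i\sim N(0,I_d)$. The student has unit vectors $w^1,\dots,w^L$, and the teacher has unit vectors $v^1,\dots,v^L$. For a fixed link $F:\mathbb R^L\to\mathbb R$, put
$$
z_i=\langle w^i,x^i\rangle,\qquad z_i^*=\langle v^i,x^i\rangle,\qquad f_w(x)=F(z),\qquad y=F(z^*).
$$
The objective is $\frac12\mathbb E(f_w(x)-y)^2$.

We call $F$ **odd** if it is odd in each coordinate and $C^1$ on $(0,\infty)^L$. For $K\ge1$, we call it **$K$-regular** if, in addition, it is positive on $(0,\infty)^L$ and there satisfies
$$
0<\frac{z_i\,\partial_iF(z)}{F(z)}\le K,\qquad\text{and}\qquad \frac{z_i\,\partial_iF(z)}{F(z)}\ge\frac1K\quad\text{when } z_i\le3 .
$$

The product $\prod_iz_i$ is $1$-regular. A richer example is the gated recurrent network
$$
h_i=\phi_i(z_i)\circ(A_ih_{i-1}),\qquad F(z)=\langle a,h_L\rangle .
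$$
Here $\circ$ is the coordinate-wise product, and $h_0$, $a$ and the matrices $A_i$ have positive entries. Each coordinate of $\phi_i(z)$ is $z$ or $\tanh(\beta z)$ with $0<\beta\le1$. The ratio $z_i\partial_iF/F$ is a convex combination of the same ratios for the scalar gates, so this link is $34$-regular. This holds for all widths and all scales of the $A_i$, so the gradients may vanish or explode at any rate.

For a mini-batch of $b$ fresh samples, the gradient of layer $i$ on its sphere is
$$
G^i=-\frac1b\sum_{j=1}^b\big(y_j-f_w(x_j)\big)\,\partial_iF\big(z(x_j)\big)\,\big(I-w^iw^{i\top}\big)x_j^i .
$$

> **Algorithm 1: Block-normalized gradient descent on unit vectors**
>
> 1. Choose unit vectors $w^1,\dots,w^L$ and a step size $\eta>0$.
> 2. For $t=1,\dots,T$:
>    - Draw $b$ fresh samples and compute $G^1,\dots,G^L$.
>    - For all $i$ simultaneously, replace $w^i$ by $w^i-\eta\,G^i/\|G^i\|$, rescaled to unit length.

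If layer $i$ is written in the weight-normalized form $\langle w^i,x^i\rangle/\|w^i\|$, its gradient is orthogonal to $w^i$. Algorithm 1 then describes exactly the directions produced by the rule $\mathrm{NG}_{\rm adap}$ of Yu et al., without momentum or weight decay.

We compare it with two other updates, each followed by rescaling to unit length:
$$
\text{(SGD)}\quad w^i-\eta_t^i\,G^i,\qquad\qquad
\text{(global normalization)}\quad w^i-\eta^i_t\,\frac{G^i}{(\sum_k\|G^k\|^2)^{1/2}} .
$$
In both, the real numbers $\eta_t^i$ are **predictable**. This means that they may depend on the layer, the history, the teacher and independent side information, but not on the current mini-batch.

## 4 Sample Complexity

**Basic setup.** We measure progress by $m_i=\langle w^i,v^i\rangle$ and $s_i=(1-m_i^2)^{1/2}$. Flipping two teacher vectors leaves the labels unchanged, so individual signs cannot be identified. The positive constants $c,C$ depend only on $K$ and may change between occurrences. In Theorems 3 and 4 they are absolute.

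For independent uniform initial vectors, $\Pr(\max_i|m_i|>r)\le2Le^{-dr^2/2}$. The initial conditions in Theorems 1, 3 and 4 therefore hold with high probability.

### 4.1 Block Normalization with Single Samples

**Theorem 1.** *Let $F$ be $K$-regular, $b=1$ and $\varepsilon,\delta\in(0,1/2]$. Put $\ell=\log(Ld/(\varepsilon\delta))$, and assume $\min(L,d)\ge C\ell^3/\varepsilon^4$. Start Algorithm 1 from any point with $\max_i|m_i|\le1/2$, and use*
$$
\eta=\frac{c\,\varepsilon^2}{\sqrt{Ld}},\qquad T=\Big\lceil \frac{C\,Ld\,\ell^2}{\varepsilon^4}\Big\rceil .
$$
*With probability at least $1-\delta$, the final iterate has $\max_is_i\le\varepsilon$.*

**Remark.** With $b=1$, the algorithm reads one bit from each label, namely $\operatorname{sign}(y-f_w)$. For fixed $\varepsilon$, its sample complexity is optimal among such methods up to logarithms. Indeed, given its inputs and internal randomness, such a method has at most $2^T$ possible outputs. For a uniformly random teacher, each has $\max_i s_i\le1/2$ with probability at most $(2e^{-3d/8})^L$. Success with probability $1/2$ therefore requires $T=\Omega(Ld)$.

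### 4.2 Mini-Batches and Arbitrary Accuracy

**Theorem 2.** *Let $F$ be $K$-regular, $b\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and put $P=bL/(\varepsilon\delta)$. If $b\ge2$, assume $d\ge CP^{13}$. There are $\eta>0$ and $T\le CP^{11}d\log^2(dP)$, depending only on $K,L,d,b,\varepsilon,\delta$, with the following property. From independent uniform initial vectors, with probability at least $1/2-\delta$, Algorithm 1 ends with*
$$
\max_is_i\le\varepsilon\qquad\text{and}\qquad\prod_im_i>0 .
$$

**Remark.** The exponents are not optimized. The factor $1/2$ is the probability that $\prod_im_i>0$ initially. Of two runs whose starting points differ only in the sign of $w^1$, at least one succeeds with probability at least $1-\delta$.

For the product network, $\mathbb E(f_w-y)^2=2(1-\prod_im_i)$. Theorem 2 therefore gives test error at most $2L\varepsilon^2$. Theorem 1 concerns only the recovery of directions.

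### 4.3 SGD with Predictable Step Sizes

**Theorem 3.** *Let $F$ be odd, $d\ge C$ and $9\le L\le d^{1/9}$. Start from $\max_i|m_i|\le d^{-1/4}/3$. Run SGD for $T$ steps with any batch size $b$ and any predictable step sizes. If $bT\le d^{L/4-2}$, then with probability at least $1-1/d$ every iterate has $\max_i|m_i|\le d^{-1/4}$.*

### 4.4 Global Normalization

**Theorem 4.** *Let $F(z)=\prod_iz_i$, $b=1$ and $d\ge C\log^3(Ld)$. Start from $\max_i|m_i|\le1/6$. Run global normalization with any predictable step sizes for $T\le cL^2d/\log(Ld)$ steps. With probability at least $1-1/d$, every iterate has $\max_i|m_i|\le1/2$.*

Yu et al. observed that their convex upper bound need not be smallest with one block. Theorems 1 and 4 give a corresponding separation: on this problem, using $L$ blocks saves a factor of at least $L$, up to logarithms. A globally normalized step is spent mostly on the layers with the smallest $|z_i|$, where the sample is least informative.

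## 5 Conclusion

Block normalization changes which statistics of the data a gradient method uses. On the multiplicative networks studied here, this reduces a sample complexity exponential in the depth to one nearly linear in the number of parameters.

The results assume independent Gaussian inputs, noiseless labels and a fixed link shared by teacher and student. The lower bounds do not cover momentum, clipping or coordinate-wise preconditioning. We leave open the case of a trained link, and the case in which all gates read the same input.

## Appendix

One-step expectations are conditional on the past. The notation of A.1 is used throughout, and other auxiliary symbols are local to their subsection.

### A.1 One Step in One Layer

Fix a layer $i$ and write $w,v,m,s,z,z^*$ for its quantities. Let $e=(v-mw)/s$ and $\zeta=\langle e,x^i\rangle$. Then $z$ and $\zeta$ are independent standard Gaussians, and $z^*=mz+s\zeta$.

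Each method turns $w$ by an angle $\alpha\in[0,\pi/2)$ toward a unit vector orthogonal to $w$. Let $\xi$ be the component of this vector along $e$, with $\xi=0$ for a zero step. The new overlap is
$$
m'=m\cos\alpha+s\,\xi\sin\alpha. \tag{1}
$$

Put $g_j=(y_j-f_w(x_j))\,\partial_iF(z(x_j))$. The components of the $x_j^i$ orthogonal to $w$ and $e$ are independent of all $g_j$ and $\zeta_j$. So Algorithm 1 has $\tan\alpha=\eta$ and
$$
\xi=\frac{S}{\sqrt{S^2+\chi^2}},\qquad S=\frac{\sum_jg_j\zeta_j}{\|g\|}, \tag{2}
$$
where $\chi^2$ is an independent chi-square variable with $d-2$ degrees of freedom. For a regular link and $s>0$, the label is almost surely strictly monotone in $\zeta$, so $g_j\ne0$ almost surely. Since $\chi>0$, the next iterate again has $s>0$.

When $b=1$, $|\xi|$ is the absolute value of one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence
$$
\mathbb E\xi^2=\frac1{d-1},\qquad \mathbb E\xi^4\le \frac C{d^2},\qquad \Pr(|\xi|>t)\le2e^{-(d-1)t^2/2}. \tag{3}
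$$

We use two symmetries when analyzing a step. First, let $\sigma=\prod_k\operatorname{sign}m_k$, with $\operatorname{sign}0=1$. Flipping teacher vectors lets us assume that all $m_k\ge0$ and $y=\sigma F(z_1^*,\dots,z_L^*)$. This replaces $\xi$ by $\operatorname{sign}(m)\xi$. Second, replacing any $x^k$ by $-x^k$ leaves that sample's gradient unchanged, so we may take all $z_k>0$.

Let $\mathbf z=(|z_k|)_{k\ne i}$ and $\mathbf r=(|z_k^*|)_{k\ne i}$, and list coordinate $i$ first in $F$. For one sample,
$$
g=\omega\operatorname{sign}(z^*)A(|z^*|)-B, \tag{4}
$$
where
$$
\omega=\sigma\prod_{k\ne i}\operatorname{sign}z_k^*,\qquad A(r)=\partial_iF(z,\mathbf z)F(r,\mathbf r),\qquad B=\partial_iF(z,\mathbf z)F(z,\mathbf z).
$$

Given $(\mathbf z,\mathbf r)$, the signs in $\omega$ are independent, with means $\tanh(m_kz_kr_k/s_k^2)\ge0$. Let $q$ be the product of these means. Conditionally, $\omega$ equals $\sigma$ with probability $q$ and is a fair sign otherwise. The variables $(\omega,\mathbf z,\mathbf r)$ are independent of $x^i$. The arcsine formula for Gaussian signs gives
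$$
Q:=\mathbb Eq=\prod_{k\ne i}\frac2\pi\arcsin|m_k|\le\min\Big\{\prod_{k\ne i}|m_k|,\ \exp\Big(-\frac2\pi\sum_{k\ne i}s_k\Big)\Big\}. \tag{5}
$$

### A.2 The Bias Points toward the Teacher

Here $F$ is $K$-regular. We first show that near-ties between teacher and student are common at every parameter value. The binning argument is classical; compare Alon and Yuster (1995).

**Lemma 1.** *Fix $z>0$ and $\rho\in(0,1]$. Put $X=\log F(z,\mathbf z)$ and $X'=\log F(z,\mathbf r)$. If $\Pr(\mathbf z\in E)\ge p>0$, then*
$$
\Pr(\mathbf z\in E,\ |X-X'|\le\rho)\ge c\,\rho\,p^{5/2}/\sqrt L .
$$

*Proof.* Two standard Gaussians with correlation $m_k\ge0$ are conditionally independent and identically distributed given a common Gaussian component. The same therefore holds for $\mathbf z$ and $\mathbf r$. By Jensen's inequality, every measurable set $E'$ satisfies
$$
\Pr(\mathbf z\in E',\ \mathbf r\in E')\ge\Pr(\mathbf z\in E')^2 .
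$$

The variable $X$ is $K$-Lipschitz in each $\log|z_k|$, and $\operatorname{Var}\log|z_k|=\pi^2/8$. The Efron–Stein inequality gives $\operatorname{Var}X\le2K^2L$. By Chebyshev's inequality, the event
$$
\{\mathbf z\in E,\ |X-\mathbb EX|\le2K\sqrt{L/p}\}
$$
has probability at least $p/2$. Partition it into $N\le5K\sqrt{L/p}/\rho$ sets, on each of which $X$ varies by at most $\rho$. Summing the first inequality over these sets and applying Cauchy–Schwarz gives the lower bound $(p/2)^2/N$. ∎

**Lemma 2.** *A step of Algorithm 1 satisfies the following.*

*(a) If $b=1$, then $\displaystyle \operatorname{sign}(m)\,\mathbb E\xi\ge\frac{c|m|s}{\sqrt{Ld}}-\frac{4Q}{\sqrt d}\mathbf 1\{\sigma=-1\}$.*

*(b) If $b\ge2$ and $\sigma=1$, then $\displaystyle \operatorname{sign}(m)\,\mathbb E\xi\ge\frac{c|m|s^2}{b^5\sqrt{Ld}}-C\Big(\frac bd\Big)^{3/2}$.*

*Proof.* Apply the reductions of A.1. Let $\psi$ be either the sign function or $\psi_V(x)=x/\sqrt{x^2+V^2}$, where $V>0$. Let $h$ be odd and increasing, with $\mathbb E|h(\zeta)|<\infty$. We first bound $\mathbb E[\psi(g)h(\zeta)]$ from below.

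*Step 1: pair $\zeta$ with $-\zeta$.* For $a\ge0$, define
$$
\Psi(a)=\tfrac12[\psi(a-B)-\psi(a+B)],\qquad H(r)=\Psi(A(r)).
$$
The function $\Psi$ is nondecreasing. For the sign function, it jumps from $-1$ to $0$ at $B$. For $\psi_V$, we have $2\Psi'(a)=\psi_V'(|a-B|)-\psi_V'(a+B)\ge0$. Thus $H$ is nondecreasing too.

For $u>0$, set $r_+=mz+su$ and $r_-=|mz-su|\le r_+$. If $\omega$ is fair, its average of $\psi(g)$ is $H(|z^*|)$ by (4). The difference between $\zeta=u$ and $\zeta=-u$ is then $H(r_+)-H(r_-)$. If $\omega=1$, this difference is at least
$$
\psi(A(r_+)-B)-\psi(A(r_-)-B)\ge H(r_+)-H(r_-).
$$
Let $\varphi$ be the Gaussian density. The mixture description of $\omega$ and the bound $|\psi|\le1$ give
$$
\mathbb E[\psi(g)h(\zeta)]\ge D-2Q\,\mathbb E|h(\zeta)|\,\mathbf 1\{\sigma=-1\}, \tag{6}
$$
where
$$
D=\mathbb E\int_0^\infty h(u)\,[H(r_+)-H(r_-)]\,\varphi(u)\,du .
$$

*Step 2: reduce to near-ties.* We have $H(r_+)-H(r_-)\ge\int\mathbf 1\{r_-<t<r_+\}\,dH(t)$. The condition $r_-<t<r_+$ is equivalent to
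$$
|t-mz|/s<u<(t+mz)/s .
$$
Suppose that $z\in[1,2]$ and $|t-z|\le s/4$. Since $1-m\le s$, this interval has left endpoint at most $9/4$. Its right endpoint is at least $3/4$, and its length is $2\min(t,mz)/s\ge3m/2$. It therefore contains a subinterval of $[1/4,3]$ of length $m/2$. By Fubini's theorem,
$$
D\ge c\,m\,h(1/4)\,\mathbb E\big[\mathbf 1\{1\le z\le2\}\,\big(H(z+s/4)-H(z-s/4)\big)\big].
$$

Put $\rho=s/(18K)$. For $z\in[1,2]$, regularity gives $A(z+s/4)\ge e^{2\rho}A(z)$ and $A(z-s/4)\le e^{-2\rho}A(z)$. Also $A(z)=Be^{X'-X}$. Hence
$$
D\ge c\,m\,h(1/4)\,\mathbb E\big[\mathbf 1\{1\le z\le2,\ |X-X'|\le\rho\}\,\big(\Psi(Be^\rho)-\Psi(Be^{-\rho})\big)\big]. \tag{7}
$$

*Step 3: one sample.* Take $\psi=\operatorname{sign}$ and $h(u)=\mathbb E[u/\sqrt{u^2+\chi^2}]$. By (2), $\mathbb E\xi=\mathbb E[\psi(g)h(\zeta)]$. Jensen's inequality gives $h(1/4)\ge1/(4\sqrt d)$, and (3) gives $\mathbb E|h(\zeta)|\le2/\sqrt d$. The increment of $\Psi$ in (7) is $1$. Lemma 1 with $p=1$ now proves (a).

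*Step 4: a mini-batch.* Let $V^2=\sum_{j\ge2}g_j^2$, which is independent of the first sample. Then $\mathbb ES=b\,\mathbb E[\psi_V(g_1)\zeta_1]$. We apply (6) and (7) given $V$, with $h(u)=u$.

Writing $t=B/V$ and $\psi_1'(x)=(1+x^2)^{-3/2}$, we have
$$
\Psi(Be^\rho)-\Psi(Be^{-\rho})\ge\frac t2\int_0^\rho\big[\psi_1'(tx)-\psi_1'(t(2+x))\big]dx\ge c\rho\min(1,t^3). \tag{8}
$$
For $t\le1$, the integrand is at least $ct^2$. For $t>1$, it is nonnegative, and it is at least $\psi_1'(1)-\psi_1'(2)$ on $[0,\rho/t]$. This proves the last inequality.

It remains to compare $B$ with $V$. Choose $\mu>0$ such that
$$
\Pr(F(1,\mathbf z)>\mu)\le\frac1{8b}\le\Pr(F(1,\mathbf z)\ge\mu),
$$
and let $E=\{\mathbf z:F(1,\mathbf z)\ge\mu\}$. If the first sample has $z\in[1,2]$ and $\mathbf z\in E$, then $B\ge\mu^2/(2K)$.

With probability at least $3/4$, all other samples have both $F(1,\mathbf z)\le\mu$ and $F(1,\mathbf r)\le\mu$. Regularity then gives $|g_j|\le\mu^2W_j$, where $W_j$ is the value on sample $j$ of
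$$
W=2K(1+2z+|\zeta|)^{2K}/z .
$$
Treating $z\le1$ and $z>1$ separately shows that $\Pr(W>x)\le C/x$. Therefore
$$
\Pr\Big(\sum_jW_j^2\ge x^2\Big)\le \frac{b\,\mathbb E\min(W^2,x^2)}{x^2}\le \frac{Cb}x .
$$
So $V\le Cb\mu^2$ with probability at least $1/2$. On these events, $t\ge c/b$. Combining (6)–(8) with Lemma 1 for $p=1/(8b)$ yields
$$
\mathbb ES\ge b\cdot cm\cdot\frac{\rho}{b^{5/2}\sqrt L}\cdot\frac{\rho}{b^3}\ge\frac{c\,ms^2}{b^5\sqrt L}.
$$

Finally, $|\xi-S/\chi|\le|S|^3/(2\chi^3)$ and $|S|^2\le\sum_j\zeta_j^2$. Since $\mathbb E\chi^{-1}\ge d^{-1/2}$ and $\mathbb E\chi^{-3}\le Cd^{-3/2}$, part (b) follows. ∎

### A.3 Proof of Theorem 1

Let $\gamma=c/\sqrt L\le1$, with $c$ from Lemma 2(a). Set
$$
\eta=\frac{\gamma\varepsilon^2}{32\sqrt d},\qquad a=\frac{\eta\gamma}{\sqrt d},\qquad n=\Big\lceil\frac{C_1\ell}{\varepsilon^2}\Big\rceil,\qquad \nu=\frac{C_2n\eta^2}{ad}.
$$
Here $C_1,C_2$ are large constants. The constant in $T$ is chosen after them, and the constant in the hypothesis is chosen last. Then $\eta^2=\varepsilon^2a/32$ and $1/d\le\nu\le1$. Moreover, $n^2\eta^2/\nu=O(\ell/L)$ is as small as we need.

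*The parity term stays negligible.* By (3), with probability at least $1-\delta/2$, all $LT$ layer updates have $|\xi|\le u:=C\sqrt{\ell/d}$. We may assume $u^2\le1/24$. Put $s_*=\eta/(6u)\le1/2$. On this event,
$$
|m'|\le\frac{|m|+\eta su}{1+\eta^2/3}.
$$
If $s\le s_*$, then $|m|\ge1/2$ and this gives $|m'|\le|m|$. If $s>s_*$, it gives $s'^2\ge s^2-3\eta su\ge s^2/4$. Thus every layer keeps $s\ge s_*/2$.

Let $\tau$ be the first time at which some layer has $s<s_*/2$. We have shown that $\Pr(\tau\le T)\le\delta/2$. Before $\tau$, (5) and the lower bound on $L$ give
$$
Q\le\exp\big(-c\varepsilon^2\sqrt{L/\ell}\big)\le\frac{\eta\varepsilon^2}{256\sqrt d}. \tag{9}
$$

*A potential for each layer.* Let $p=m^2$ and $\Phi=(p+\nu)^{-n}$. By (1), the increment of $p$ is
$$
\Delta=\frac{2\eta ms\xi+\eta^2s^2\xi^2-\eta^2p}{1+\eta^2}.
$$
It satisfies $|\Delta|/(p+\nu)\le\eta/\sqrt\nu+\eta^2/\nu\le1/(4n)$. Taylor's theorem therefore gives
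$$
\frac{\mathbb E\Phi'}{\Phi}\le1-\frac n{p+\nu}\Big[\mathbb E\Delta-\frac{2n\,\mathbb E\Delta^2}{p+\nu}\Big].
$$

Lemma 2(a) and (3) imply
$$
\mathbb E\Delta\ge aps^2+\frac{\eta^2s^2}{2d}-\eta^2p-\frac{8\eta Q}{\sqrt d},\qquad
\mathbb E\Delta^2\le C\Big(\frac{\eta^2ps^2}d+\frac{\eta^4s^2}{d^2}+\eta^4p^2\Big).
$$
Since $n\eta^2/(d\nu)=a/C_2$ and $n\eta^2$ is small,
$$
\frac{2n\,\mathbb E\Delta^2}{p+\nu}\le\frac{aps^2}4+\frac{\eta^2s^2}{8d}+\eta^2p .
$$

Suppose that $s\ge\varepsilon/2$ at a time before $\tau$. Then $2\eta^2p\le aps^2/4$, and (9) gives $8\eta Q/\sqrt d\le\eta^2s^2/(8d)$. The bracket above is at least $s^2(ap/2+\eta^2/(4d))$. Hence
$$
\frac{\mathbb E\Phi'}{\Phi}\le1-as^2\,\frac{np/2+\nu/(4C_2)}{p+\nu}\le1-ca .
$$
The last step uses $s^2\ge1/2$ when $p\le1/2$. When $p>1/2$, it uses $ns^2\ge1$ and $p/(p+\nu)\ge1/3$.

If instead $s<\varepsilon/2$, then $s'\le s+\eta\le\varepsilon/\sqrt2$. So $\Phi'\le\beta:=(1-\varepsilon^2/2+\nu)^{-n}$. Together the two cases give
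$$
\mathbb E[\Phi_T\mathbf 1\{\tau>T\}]\le\nu^{-n}e^{-caT}+\beta/(ca).
$$
By Markov's inequality, the probability that $\tau>T$ and this layer ends with $s>\varepsilon$ is at most
$$
(2d)^ne^{-caT}+e^{-n\varepsilon^2/4}/(ca).
$$
This is at most $\delta/(2L)$ when $C_1$ is large and $T\ge Cn\ell/a$. Since $n\ell/a=O(Ld\ell^2/\varepsilon^4)$, a union bound over the layers finishes the proof. ∎

### A.4 Proof of Theorem 2

Let $\mu=\delta/(4L)$ and $\gamma=c/(b^5\sqrt L)\le1$, with $c$ small enough for both parts of Lemma 2. For a sufficiently small $c_1$, set
$$
\eta=\frac{c_1\delta\mu^2\gamma\varepsilon^7}{bL\sqrt d\,\log(d/\mu)},\qquad a=\frac{\eta\gamma\varepsilon^3}{16\sqrt d},\qquad T=\Big\lceil\frac{2\log(\sqrt d/\mu)}a\Big\rceil .
$$
Then $T\le CP^{11}d\log^2(dP)$.

Each initial overlap has density at most $\sqrt{d/(2\pi)}$. So all $|m_i|\ge2\mu/\sqrt d$ with probability at least $1-\delta/2$. Independently, $\sigma=1$ with probability $1/2$. Assume both events.

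Stop the process when some $|m_i|<\mu/\sqrt d$. Since $\eta\le\mu/(2\sqrt d)$, no overlap changes sign up to and including that time. Thus $\sigma$ remains $1$.

For one layer, put $Y=-\log|m|$. By (1), its increment is
$$
\Delta Y=-\log(1+x)+\tfrac12\log(1+\eta^2),\qquad x=\eta s\xi/m,\quad |x|\le\tfrac12 .
$$
By (2), $\mathbb E\xi^2\le Cb/d$. Hence $\mathbb Ex^2$ and $\operatorname{Var}\Delta Y$ are at most $Cb\eta^2/\mu^2$. Using $\log(1+x)\ge x-x^2$ and Lemma 2,
$$
\mathbb E\Delta Y\le-\frac\eta{\sqrt d}\Big(\gamma s^3-\frac{Cb^{3/2}}{\mu\sqrt d}\mathbf 1\{b\ge2\}\Big)+\frac{Cb\eta^2}{\mu^2}.
$$
By the assumption on $d$ and the choice of $\eta$, this is at most $-a$ whenever $s\ge\varepsilon/2$. That condition is equivalent to $Y\ge Y_*:=-\frac12\log(1-\varepsilon^2/4)$, and $Y_*\le\varepsilon^2/7$.

The martingale part of the stopped process has variance at most $CTb\eta^2/\mu^2\le Cc_1\delta\varepsilon^4/L$. By Doob's inequality, with probability at least $1-\delta/2$, all $L$ martingales stay within $\varepsilon^2/16$ of zero. On this event, if $Y\ge Y_*$ at times $t_0,\dots,t-1$ before stopping, then
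$$
Y_t\le Y_{t_0}-a(t-t_0)+\varepsilon^2/8 . \tag{10}
$$

A step from below $Y_*$ increases $Y$ by at most $5\eta$. So once $Y$ has fallen below $Y_*$, (10) keeps it at most $Y_*+5\eta+\varepsilon^2/8\le\varepsilon^2/2$. Before that, it is at most $Y_0+\varepsilon^2/8<\log(\sqrt d/\mu)$. Hence the process is not stopped by time $T$.

Since $Y\ge0$, (10) with $t_0=0$ forces $Y$ below $Y_*$ before time $T$. At time $T$, therefore, $s^2=1-e^{-2Y}\le\varepsilon^2$ in every layer, and $\sigma=1$. ∎

### A.5 A Barrier Lemma

Both lower bounds use an exponential potential, as in Hajek (1982). By (1), a turn loses overlap at order $\sin^2\alpha$. The lemma applies when the expected gain cannot pay for this loss.

**Lemma 3.** *Let $0<\rho\le1/6$, $\lambda\rho\ge2$ and $\beta,\kappa\ge0$. Suppose that all initial $|m_i|\le\rho$. Suppose also that, whenever all $|m_k|\le3\rho$, each layer satisfies*
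$$
\Pr\Big(|\xi|>\frac1{8\lambda}\Big)\le\beta,\qquad \lambda\,|\mathbb E[\xi\sin\alpha]|\le\tfrac14\mathbb E\sin^2\alpha+\kappa .
$$
*Then the probability that some $|m_i|$ exceeds $3\rho$ by time $T$ is at most*
$$
LT\beta+2LT(T+1)\exp\big(1-2\lambda\rho+T(\kappa+\lambda\beta)\big).
$$

*Proof.* Fix a layer, and call a step good if $|\xi|\le1/(8\lambda)$. Put $x=\lambda s\xi\sin\alpha$. If $m\ge\rho$, then (1) and $1-\cos\alpha\ge\frac12\sin^2\alpha$ give $\lambda(m'-m)\le x-\sin^2\alpha$. On a good step, $|x|\le\frac18\sin\alpha$, so
$$
e^{\lambda(m'-m)}\le(1+x+x^2)(1-\tfrac12\sin^2\alpha)\le1+x-\tfrac14\sin^2\alpha .
$$
The last expression is always at least $-\lambda$. Therefore
$$
\mathbb E[e^{\lambda(m'-m)}\mathbf 1\{\text{good}\}]\le1+\kappa+\lambda\beta .
$$
If $m<\rho$, a good step has $e^{\lambda m'}\le e^{\lambda\rho+1}$.

Let $\Phi_t$ equal $e^{\lambda m}$ at time $t$ if all steps in this layer so far were good and no $|m_k|$ exceeded $3\rho$ before time $t$. Otherwise let $\Phi_t=0$. Induction gives
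$$
\mathbb E\Phi_t\le(t+1)e^{\lambda\rho+1+t(\kappa+\lambda\beta)} .
$$
Apply Markov's inequality at level $e^{3\lambda\rho}$, repeat with $-m$, and sum over times and layers. Steps that are not good contribute at most $LT\beta$. ∎

### A.6 Proof of Theorem 3

Put $\ell=L\log d$, $\rho=d^{-1/4}/3$ and $\lambda=\ell/\rho$. Consider a step at which all $|m_k|\le3\rho$, and fix a layer. Absorb the factor $\eta_t^i/b$ into the $g_j$, and let $Z=\sum_jg_j\zeta_j$. Then
$$
\tan^2\alpha=Z^2+\|g\|^2\chi^2,\qquad \xi\sin\alpha=Z\cos\alpha .
$$
Replace the signs $\omega_j$ in (4) by independent fair signs. By (5), this changes the law of $(\xi,\alpha)$ by at most $bd^{-(L-1)/4}$ in total variation.

In the modified step, condition on $\chi$ and on each sample's $z$, $\mathbf z$, $\mathbf r$ and $|\zeta|$. Except with probability $e^{-\ell}/2$, we have $\chi^2\ge d/2$ and $\max_j|\zeta_j|\le C\sqrt\ell$. Assume this.

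The remaining randomness consists of independent pairs $(\omega_j,\operatorname{sign}\zeta_j)$, each uniform on four values. By (4), the variables $X_j=g_j\zeta_j$ are independent and have mean zero. This is where predictability is used. Let $M_j$ be the largest possible value of $|g_j|$, and put $\mu_j=M_j|\zeta_j|$. Then $|X_j|\le\mu_j$, with equality with probability at least $1/4$.

*The step is nearly orthogonal to $e$.* Order the $\mu_j$ decreasingly and let $n=\lceil C\ell\rceil$. By Hoeffding's inequality, the following two statements hold except with probability $e^{-\ell}/2$:

- $|\sum_{j>n}X_j|\le(n\sum_{j>n}\mu_j^2)^{1/2}$.
- For every $n<r\le b$, at least $r/8$ of the first $r$ indices have $|X_j|=\mu_j$.

Summation by parts turns the second statement into $\|X\|^2\ge\frac18\sum_{j>n}\mu_j^2$. Bounding the first $n$ terms by Cauchy–Schwarz gives
$$
|Z|\le4\sqrt n\,\|X\|\le C\ell\|g\| .
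$$
Thus $|\xi|\le\nu:=C\ell/\sqrt d$.

*The gain is smaller than the loss.* Let $N^2=\sum_jM_j^2$ and $\theta=N\chi$. We have $\|g\|\le N$ and $\mathbb E\|g\|^2\ge N^2/4$. So $\|g\|^2\ge N^2/8$ with probability at least $1/8$, and
$$
\mathbb E\sin^2\alpha\ge c\min(1,\theta^2).
$$
If $\theta\ge1$, then $|\mathbb E[\xi\sin\alpha]|\le\mathbb E|\xi|\le2\nu$. If $\theta<1$, use $\mathbb EZ=0$, $\mathbb EZ^2\le C\nu^2\theta^2$ and $1-\cos\alpha\le\tan\alpha\le|Z|+\theta$. These give
$$
|\mathbb E[Z\cos\alpha]|\le\mathbb E\big[|Z|(|Z|+\theta)\big]\le C\nu\theta^2 .
$$
In both cases, $|\mathbb E[\xi\sin\alpha]|\le C\nu\,\mathbb E\sin^2\alpha$.

Since $L\le d^{1/9}$, we have $\lambda\nu=O(\ell^2d^{-1/4})\to0$ as $d\to\infty$. Remove the conditioning and restore the true signs. For large $d$, the hypotheses of Lemma 3 hold with
$$
\beta=bd^{-(L-1)/4}+e^{-\ell},\qquad\kappa=4\lambda\beta .
$$
The assumption on $bT$ gives $T\beta\le2d^{-7/4}$, and hence $T(\kappa+\lambda\beta)\le1$. The failure probability is at most $2Ld^{-7/4}+CLd^{L/2-2L}\le1/d$. ∎

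### A.7 Proof of Theorem 4

Consider a step at which all $|m_k|\le1/2$, and use the reductions of A.1. For each layer $k$, define $\zeta_k$ as there, and put
$$
R_k=\|(I-w^kw^{k\top})x^k\|,\qquad U_k=\zeta_k/R_k,\qquad t_k=\sqrt d\,z_k/R_k .
$$
The $U_k$ are independent of one another and of $\mathcal R=(z_k,R_k)_{k\le L}$. Their common density $p$ is even and nonincreasing on $[0,\infty)$. It satisfies $p(0)\le\sqrt d$, $|u|p(u)\le1/2$ and $\mathbb E|U_k|\le2/\sqrt d$.

The $t_k$ are independent and identically distributed, with $\mathbb Et_k^2\le C$ and $\Pr(t_k\le x)\ge cx$ for $x\in[0,1]$. Consequently $\mathbb E\min_kt_k\le C/L$.

Fix layer $i$, and write $\eta=|\eta_t^i|$ and $f=\prod_kz_k>0$. Since $\|G^k\|$ is proportional to $1/t_k$,
$$
\tan\alpha=\frac{\eta\,t_i^{-1}}{(\sum_kt_k^{-2})^{1/2}},\qquad \xi=\pm\operatorname{sign}(y-f)\,U_i ,
$$
where $\pm$ is the sign of the step size. In particular, $\alpha$ is a function of $\mathcal R$. Put $J=\mathbb E\sin^2\alpha$, and split $\mathbb E[\xi\sin\alpha]$ according to
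$$
\operatorname{sign}(y-f)=-1+\operatorname{sign}(y)\mathbf 1\{|y|>f\}+\mathbf 1\{|y|>f\}.
$$
The first term contributes zero.

*The second term.* Write $z_k^*=s_kR_k(U_k+a_k)$, where $0\le a_k=m_kz_k/(s_kR_k)\le t_k/\sqrt d$. Given $\mathcal R$ and $\mathbf r$, the signs of the $z_k^*$ for $k\ne i$ are independent. Their means are nonnegative because $p$ is even and unimodal. The product $\tilde q\in[0,1]$ of these means has expectation $Q\le2^{1-L}$. This term therefore contributes at most
$$
\mathbb E|U_i|\;\mathbb E[\tilde q\sin\alpha]\le2\sqrt{QJ/d}
$$
in absolute value.

*The third term.* Given $\mathcal R$, the density of $\log|U_k+a_k|$ at $\log x$ is
$$
x\,[p(x-a_k)+p(x+a_k)]\le1+2t_k .
$$
We use the following bound (Rudelson and Vershynin, 2015, Theorem 1.2, based on results of Rogozin and Ball): a sum of $n$ independent variables with densities at most $M$ has density at most $M\sqrt{2/n}$.

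Outside an event of probability $Ce^{-cL}$, at least $cL$ indices $k\ne i$ have $t_k\le1$. The conditional density of $\sum_{k\ne i}\log|z_k^*|$ is then at most $C/\sqrt L$. Pairing $U_i$ with $-U_i$ gives
$$
\big|\mathbb E[U_i\mathbf 1\{|y|>f\}\mid\mathcal R]\big|\le\frac C{\sqrt L}\int_0^\infty u\log\frac{u+a_i}{|u-a_i|}\;p(u)\,du\le\frac{Ca_i}{\sqrt L}.
$$
For the last inequality, the factor multiplying $p(u)$ is at most $4a_i$ outside $[a_i/2,2a_i]$. Inside that interval, use $up(u)\le1/2$ and the fact that the logarithm integrates to at most $Ca_i$. By Cauchy–Schwarz, the exceptional event contributes at most $Ce^{-cL}\sqrt{J/d}$.

Adding the terms,
$$
|\mathbb E[\xi\sin\alpha]|\le\frac{C\,\mathbb E[t_i\sin\alpha]}{\sqrt{Ld}}+\frac{C\sqrt J}{L\sqrt d}.
$$

By symmetry among the $t_k$, we have $\mathbb E\tan^2\alpha=\eta^2/L$. If $\eta\le1$, then $J\ge\eta^2/(2L)$, and
$$
\mathbb E[t_i\sin\alpha]\le\eta\,\mathbb E\min_kt_k\le C\sqrt{J/L}.
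$$
If $\eta>1$, then $J\ge1/(2L)$ by monotonicity in $\eta$, and $\mathbb E[t_i\sin\alpha]\le C\sqrt J\le C\sqrt L\,J$. So for every step size,
$$
|\mathbb E[\xi\sin\alpha]|\le\frac{C\sqrt J}{L\sqrt d}+\frac{CJ}{\sqrt d}.
$$

Take $\ell=\log(Ld)$, $\rho=1/6$ and $\lambda=60\ell$. Since $d\ge C\ell^3$, the last display gives
$$
\lambda|\mathbb E[\xi\sin\alpha]|\le J/4+\kappa,\qquad \kappa=\frac{C\ell^2}{L^2d}.
$$
Also $|\xi|\le|U_i|$, so the tail bound in (3) allows $\beta=e^{-10\ell}$. For $T\le cL^2d/\ell$, we have $T\le e^{2\ell}$ and $T(\kappa+\lambda\beta)\le\ell$. Lemma 3 bounds the failure probability by $e^{-7\ell}+4e^{1-14\ell}\le1/d$. ∎
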